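# Analyzing Cluster Mergers in Cyclic Crew Rostering: A Sharp Load Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breugem, Dollevoet and Huisman formulate the Cyclic Crew Rostering Problem by partitioning the roster into clusters. We ask when merging clusters improves the LP bound if the merger makes no further roster constraint implicit. An improvement is possible, because a merged cluster cannot use a duty twice. Suppose that the original clusters have at most $w$ working days. We prove that the bound is unchanged if some optimal LP solution assigns at most a fraction $1/w$ of each duty to each merged cluster. In particular, if the instance and its clustering consist of at least $w$ identical periods, such mergers within a period never help. Both thresholds are best possible for every $w\ge2$.

The main step is a coupling theorem: random sets of size at most $w$ can be made pairwise disjoint, without changing their distributions, if the expected number of sets containing each element is at most $1/w$. We deduce it from a theorem on independent transversals with prescribed marginals. That theorem also replaces the bound $2\Delta$ in the fractional strong coloring theorem of Aharoni, Berger and Ziv by the largest Laplacian eigenvalue.

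**2012 ACM Subject Classification** Applied computing → Transportation; Mathematics of computing → Combinatorics

**Keywords and phrases** Crew Planning, Roster Sequence, Linear Relaxation, Independent Transversal

## 1 Introduction

Public transport operators often assign duties to employees by means of cyclic rosters. When such a roster is optimized by column generation, one has to decide how much of it a single column should describe. Longer columns make pricing harder, so they are worthwhile mainly if they improve the lower bound.

The Cyclic Crew Rostering Problem (CCRP) has been modeled with one variable per duty and day [14], and with variables for entire duty sequences [8]. Breugem, Dollevoet and Huisman [7] place these models in one family. They partition the roster into *clusters* and use one variable for each way of filling a cluster. Their Corollary 3 states that the LP bound depends only on which roster constraints lie within a single cluster.

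However, the columns in [7] also obey a rule that is not a roster constraint: no duty may occur twice in a cluster. The rule is vacuous within one week if each duty belongs to one weekday. It matters once weeks are merged, and the corollary can then fail (Section 2.2). We ask how far clusters must be merged before this rule alone can improve the bound.

An LP solution gives each cluster a random set of at most $w$ duties. The solution survives a merger precisely when these sets can be drawn jointly so that they are disjoint. Call the expected number of sets containing a duty its *load*. Earlier work gives three partial answers.

- Building on [3], Aharoni, Berger and Meshulam [1] prove a Hall-type theorem which yields one disjoint selection when all loads are at most $1/w$. This constant is optimal [17]. A single selection, however, does not preserve the cost or the duty coverage of the LP solution.
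- Füredi, Kahn and Seymour [12] decompose a scaled fractional matching into matchings. The scaling leaves clusters unfilled.
- Aharoni, Berger and Ziv [2] do preserve the distributions. For a graph of maximum degree $\Delta$, partitioned into blocks of size $2\Delta$, they obtain a random independent transversal that is uniform on each block. See [16] for a refinement and [13] for an algorithmic version. For duty sets, this covers loads up to $1/(2w)$.

In this paper, we close the gap of a factor two between the first and the third result. We show that the distributions can be preserved exactly up to load $1/w$, and derive a sharp condition under which merging is useless. The underlying theorem holds for arbitrary conflict graphs, and improves the block size in [2] from $2\Delta$ to the largest Laplacian eigenvalue.

Section 2 describes the model and Section 3 states the coupling results. Section 4 applies them to the CCRP, and Section 5 shows that the thresholds are sharp. We conclude in Section 6. All proofs are in Appendix A.

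## 2 Modeling Cluster Mergers

We recall the formulations of [7] in Section 2.1 and introduce mergers in Section 2.2.

### 2.1 Clusters and Roster Sequences

A roster consists of rows (weeks), which are divided into cells (days). Rest days are fixed in advance, and $T$ denotes the set of working cells. Let $D$ be the set of duties and $D_t\subseteq D$ the set of duties allowed in cell $t$. The variable $\pi_{td}$ indicates whether $d$ is assigned to $t$, and is zero for $d\notin D_t$.

A *roster constraint* $q\in Q$ is a finite system

$$\sum_{t\in T}\sum_{d\in D_t} f^r_{td}\,\pi_{td}\le b_r+\delta_q\quad\forall r\in R_q,\qquad 0\le\delta_q\le u_q, \tag{1}$$

with at least one non-zero coefficient $f^r_{td}$. The violation $\delta_q$ costs $c_q\delta_q$, where $c_q\ge0$. Hard constraints have $u_q=0$.

A *clustering* $L$ is a partition of $T$. For $\ell\in L$, let $Q_\ell$ consist of the constraints whose non-zero coefficients all belong to cells of $\ell$. The constraints in $Q_L=\bigcup_{\ell\in L}Q_\ell$ are called *implicit*.

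A *roster sequence* $s\in S_\ell$ assigns an allowed duty to each cell of $\ell$, uses no duty twice, and satisfies (1) for all $q\in Q_\ell$. Its cost $c_s$ is the least total penalty for these constraints. The LP relaxation for $L$ is

$$
\begin{aligned}
v_L=\min\quad&\sum_{\ell\in L}\sum_{s\in S_\ell}c_sz_s+\sum_{q\in Q\setminus Q_L}c_q\delta_q\\
\text{s.t.}\quad&\sum_{s\in S_\ell}z_s=1&&\forall \ell\in L\\
&\pi_{td}=\sum_{s\ni(t,d)}z_s&&\forall t\in T,\ d\in D_t\\
&\sum_{t\in T}\pi_{td}=1&&\forall d\in D\\
&(1)&&\forall q\in Q\setminus Q_L\\
&z\ge0.
\end{aligned}
$$

A *solution for $L$* is a feasible solution of this LP. We put $v_L=\infty$ if there is none.

### 2.2 Pure Mergers

A clustering $K$ is a *pure merger* of $L$ if every cluster of $K$ is a union of clusters of $L$ and $Q_K=Q_L$. For $k\in K$, let $L_k$ be the set of clusters of $L$ contained in $k$. We call $k$ *merged* if $|L_k|\ge2$. Given a solution for $L$, the *load* of duty $d$ in $k$ is

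$$\lambda_{kd}=\sum_{t\in k}\pi_{td}.$$

A pure merger can improve the bound. Take two rows, with Monday duties $a,b$ and Tuesday duties $c,d$. Each row has one soft constraint, with the following penalties.

| | $ac$ | $bd$ | $ad$ | $bc$ |
|---|---|---|---|---|
| Row 1 | 0 | 0 | 1 | 1 |
| Row 2 | 1 | 1 | 0 | 0 |

Let $L$ have the rows as clusters. Giving weight $1/2$ to each sequence of cost zero shows that $v_L=0$. Let $K$ merge the two rows. Then $Q_K=Q_L$, but every complete roster costs 1, so $v_K=1$.

Thus Lemma 1 and Corollary 3 of [7] need an additional hypothesis. Their proof joins short roster sequences into longer ones, which may repeat a duty. This cannot happen when the sets $D_t$ within each cluster are pairwise disjoint, as is the case for weekday-specific duties and clusters of at most seven consecutive days.

In general, the sequences have to be joined with care. A *coupling* of several distributions is a joint distribution that has them as marginals.

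▶ **Lemma 1.** *Let $K$ be a pure merger of $L$. Then $v_K\ge v_L$. Moreover, consider a solution for $L$ such that, for every merged $k$, the distributions $(z_s)_{s\in S_\ell}$, $\ell\in L_k$, have a coupling that never uses a duty twice. Then there is a solution for $K$ with the same $\pi$ and the same objective value.*

## 3 Coupling Roster Sequences

We construct couplings in a more general setting. Let $G=(V,E)$ be a finite simple graph whose vertex set is partitioned into blocks $V_1,\dots,V_m$. An *independent transversal* is an independent set with exactly one vertex in each block.

A *conflict matrix* of $G$ is a symmetric positive semidefinite matrix $B\in\mathbb R^{V\times V}$ with non-negative entries, a positive diagonal, and $B_{uv}\ge1$ for all $uv\in E$. Such matrices are Gram matrices of the vector representations introduced in [1]. We write $\mathbf 1$ for the all-ones vector.

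▶ **Theorem 2.** *Let $x\in\mathbb R^V_{\ge0}$ sum to one on every block. If $Bx\le\mathbf 1$ for some conflict matrix $B$ of $G$, then there is a random independent transversal that contains each vertex $v$ with probability exactly $x_v$.*

Under this hypothesis, [1] gives the existence of one independent transversal. Theorem 2 shows that $x$ lies in the convex hull of the independent transversals. Hence, for arbitrary vertex costs, one of them costs no more than $x$.

Taking intersection sizes as the entries of $B$ gives the result that we need for rostering.

▶ **Corollary 3.** *Let $X_1,\dots,X_m$ be random non-empty subsets of a finite set $D$, and put $\lambda_d=\sum_i\Pr(d\in X_i)$. Suppose that $\sum_{d\in e}\lambda_d\le1$ for every set $e$ that some $X_i$ equals with positive probability. Then the $X_i$ have a coupling in which they are always pairwise disjoint. In particular, this holds if all sets have size at most $w$ and $\lambda_d\le1/w$ for all $d$.*

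For $w=1$, this is the Birkhoff–von Neumann theorem. Another choice of $B$ gives a result on fractional strong colorings.

▶ **Corollary 4.** *Let $G$ have at least one edge, and let $\mu$ be its largest Laplacian eigenvalue. If every block has size at least $\mu$, then there is a random independent transversal that is uniform on each block.*

Since $\mu\le2\Delta$, this contains the fractional strong coloring theorem of [2]. For the line graph of a $\rho$-regular simple graph, for example, blocks of size $2\rho$ suffice, compared with $2\Delta=4\rho-4$.

To prove Theorem 2, we fix a large prime $p$ and consider $p$-tuples of independent sets that use each vertex $v$ at most about $px_v$ times. These tuples form a simplicial complex. The main work is to show that this complex has no homology below its top degree, starting from the connectivity bound of [1]. Dold's argument [9], applied to the cyclic shift of the tuples, then gives a tuple of maximum size in which no set meets a block twice.

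The use of a cyclic action on such complexes comes from Tverberg-type problems [6, 10]. For a complete graph, our complexes are multiple chessboard complexes [15].

## 4 Theoretical Comparison of Merged Clusterings

Throughout this section, $K$ is a pure merger of $L$, and every cluster of $L$ has at most $w$ working cells. Lemma 1 and Corollary 3 give the following result.

▶ **Theorem 5.** *Let $\hat v$ be the optimal value of the LP for $L$ with the additional constraints $\lambda_{kd}\le1/w$ for all merged $k\in K$ and all $d\in D$. Then*

$$v_L\le v_K\le\hat v.$$

*In particular, $v_K=v_L$ if some optimal solution for $L$ satisfies these constraints.*

The additional constraints are linear in $\pi$, so they only change the duty prices in the pricing problems for $L$. The gain from a merger can therefore be bounded without pricing any merged cluster.

For symmetric instances, no LP has to be solved at all. A *symmetry* is a permutation of the cells that preserves the sets $D_t$, maps clusters of $L$ to clusters of $L$, and permutes the roster constraints together with all their data. An instance with $nm$ rows has *$n$ identical periods* if the cyclic shift by $m$ rows is a symmetry.

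▶ **Corollary 6.** *Suppose that, for some group of symmetries, every merged cluster contains at most a fraction $1/w$ of each orbit of cells. Then $v_K=v_L$. In particular, this holds if the instance has $n\ge w$ identical periods of $m$ rows, and every merged cluster lies within $m\lfloor n/w\rfloor$ consecutive rows.*

As an example, consider a roster of 50 rows with five working days each, consisting of five identical periods. If no constraint is newly made implicit, columns of ten weeks give exactly the same bound as columns of one week.

In practice, merging adjacent rows often brings a rest time constraint inside a cluster. The same proofs apply if such constraints are kept explicit in the LP. Below the threshold, any improvement therefore requires moving them into the pricing problem.

## 5 Instances at the Threshold

We now show that neither threshold can be relaxed, even if all roster constraints are soft constraints between consecutive days of one row. Chains of grids like the one below are a known obstruction to rainbow matchings (see [17]). We arrange them into rostering instances.

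### 5.1 Set-Up

Let $w,m\ge2$. Every row has working days $0,\dots,w-1$. The duties are the triples $(g,a,b)$ with $g\in\{1,\dots,m-1\}$ and $a,b\in\mathbb Z_w$. Duty $(g,a,b)$ is allowed in exactly the cells of day $a+b \bmod w$. There are $w(m-1)$ duties per day, and we use equally many rows.

The duties with first coordinate $g$ form *grid $g$*. Within a grid, fixing $a$ gives a *horizontal line* and fixing $b$ gives a *vertical line*. Every line has one duty per day.

A row of *type* $i\in\{1,\dots,m\}$ *prefers* the horizontal lines of grid $i$ and the vertical lines of grid $i-1$, as far as these grids exist. Two consecutive cells of the row incur a penalty of 1 unless their duties lie on a common preferred line. This is a constraint of the form (1), with $u_q=c_q=1$ and one inequality $\pi_{td}+\pi_{t'd'}\le1+\delta_q$ for each penalized pair.

### 5.2 Results

▶ **Theorem 7.** *Let $w\ge2$. In each of the following cases, there is an instance with $w$ working days per row, and a pure merger $K$ of its row-based clustering $L$, such that $v_L=0$ and $1\le v_K<\infty$.*

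1. *The instance has $w-1$ identical periods, and the clusters of $K$ are the periods.*
2. *For a given $\varepsilon>0$, some optimal solution for $L$ has $\lambda_{kd}\le1/w+\varepsilon$ for all merged $k$ and all $d$.*

Hence, just beyond the threshold, $v_K$ is not even bounded by a multiple of $v_L$.

## 6 Conclusion

We studied mergers that make no additional roster constraint implicit. For clusters of at most $w$ working days, they cannot improve the LP bound if some optimal solution has loads at most $1/w$ in the merged clusters. For $w\ge2$, this fails for every larger constant. The result rests on a coupling theorem that preserves all marginals at a threshold where previously only one disjoint selection was known to exist.

The proof is not algorithmic. This does not affect the comparison of bounds, but it leaves open whether the couplings can be sampled in polynomial time. We also have not measured the gain from mergers above the threshold on practical instances.

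## References

1. R. Aharoni, E. Berger, and R. Meshulam. Eigenvalues and homology of flag complexes and vector representations of graphs. *Geometric and Functional Analysis*, 15(3):555–566, 2005. arXiv:math/0312482.
2. R. Aharoni, E. Berger, and R. Ziv. Independent systems of representatives in weighted graphs. *Combinatorica*, 27(3):253–267, 2007.
3. R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory*, 35:83–88, 2000.
4. S. Barannikov. The framed Morse complex and its invariants. *Advances in Soviet Mathematics*, 21:93–115, 1994.
5. A. Björner. Topological methods. In *Handbook of Combinatorics*. Elsevier, 1995.
6. P. V. M. Blagojević, B. Matschke, and G. M. Ziegler. Optimal bounds for the colored Tverberg problem. *Journal of the European Mathematical Society*, 17(4):739–754, 2015.
7. T. Breugem, T. Dollevoet, and D. Huisman. Analyzing a family of formulations for cyclic crew rostering. In *ATMOS 2020*, OASIcs 85, pages 7:1–7:16, 2020.
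8. A. Caprara, M. Fischetti, P. Toth, D. Vigo, and P. L. Guida. Algorithms for railway crew management. *Mathematical Programming*, 79:125–141, 1997.
9. A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19:65–69, 1983.
10. A. Engström. A local criterion for Tverberg graphs. *Combinatorica*, 31(3):321–332, 2011.
11. W. Fulton. *Introduction to Toric Varieties*. Princeton University Press, 1993.
12. Z. Füredi, J. Kahn, and P. D. Seymour. On the fractional matching polytope of a hypergraph. *Combinatorica*, 13(2):167–180, 1993.
13. A. Graf, D. G. Harris, and P. Haxell. Algorithms for weighted independent transversals and strong colouring. arXiv:1907.00033, 2019.
14. A. Hartog, D. Huisman, E. Abbink, and L. Kroon. Decision support for crew rostering at NS. *Public Transport*, 1(2):121–133, 2009.
15. D. Jojić, S. Vrećica, and R. Živaljević. Multiple chessboard complexes and the colored Tverberg problem. *Journal of Combinatorial Theory, Series A*, 145:400–425, 2017.
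16. A. D. King. A stronger result on fractional strong colourings. arXiv:1010.0032, 2010.
17. R. Wdowinski. Bounded degree graphs and hypergraphs with no full rainbow matchings. Preprint, 2024.

## A Proofs

Sections A.1–A.4 prove Theorem 2 and do not use the rostering notation. Section A.5 contains the remaining proofs.

### A.1 Preliminaries

For a vector $n$, we write $|n|$ for the sum of its entries, which may be negative. Inequalities between vectors and rounding are coordinatewise.

Simplicial complexes are finite and contain the empty face. For a complex $\Sigma$, let $C(\Sigma)$ be its augmented chain complex over a field, **graded by the number of vertices of a face**. Thus the empty face has degree 0, and $H_i$ is reduced homology in dimension $i-1$. Let $\eta(\Sigma)$ be the least $i$ with $H_i\ne0$, or $\infty$ if there is none.

Let $I(G)$ be the complex of independent sets of $G$. We use the following result, which is Theorem 1.3 of [1] in its LP-dual form.

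▶ **Theorem 8** (Aharoni, Berger and Meshulam). *If $B$ is a conflict matrix of $G$, and $y\ge0$ satisfies $By\le\mathbf 1$, then $\eta(I(G))\ge|y|$ over $\mathbb R$.*

We also use the nerve theorem (see [5]): a finite union of polytopes is homotopy equivalent to the complex formed by the subfamilies that have a common point.

Let $\Sigma_1,\dots,\Sigma_p$ be complexes with vertices in a finite set $U$. The chain complex of their join is

$$M=C(\Sigma_1)\otimes\dots\otimes C(\Sigma_p).$$

It has a basis of tuples $(\sigma_1,\dots,\sigma_p)$ with $\sigma_j\in\Sigma_j$. The *usage* of a tuple is the vector in $\mathbb Z^U$ that counts, for each $v$, the indices $j$ with $v\in\sigma_j$. For $n\in\mathbb Z^U$, let $M(n)$ be the subcomplex spanned by the tuples with usage at most $n$. It is zero if $n$ has a negative entry.

### A.2 Filling Cycles with Bounded Extra Usage

The point of the next lemma is that $a$ does not depend on $p$ or $n$. The proof combines Barannikov's normal form [4] with a Čech resolution of a kind familiar from toric geometry [11].

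▶ **Lemma 9.** *Let $U\ne\emptyset$, let $a\ge(2^{|U|})!$ be an integer, and put $\eta=\sum_j\eta(\Sigma_j)$. If $i+a\le\eta$, then for every $n\in\mathbb Z^U$ the inclusion $M(n)\subseteq M(n+a\mathbf 1)$ induces the zero map on $H_i$.*

**Proof.** Let $W=\{\omega\in\mathbb R^U_{\ge0}:|\omega|=1\}$, and write $\omega(\sigma)=\sum_{v\in\sigma}\omega_v$. Each linear order $\prec$ on the subsets of $U$ defines a polytope

$$\{\omega\in W:\ \omega(\sigma)\le\omega(\sigma')\text{ whenever }\sigma\prec\sigma'\}.$$

Let $W_1,\dots,W_r$ be the non-empty ones. They cover $W$, and $r\le a$.

For non-empty $J\subseteq\{1,\dots,r\}$, put $W_J=\bigcap_{l\in J}W_l$. Let $M^J(n)$ be spanned by the tuples whose usage $u$ satisfies

$$\omega\cdot u\le\omega\cdot n\qquad\forall\omega\in W_J. \tag{2}$$

This is a subcomplex of $M$ that grows with $J$ and with $n$. It equals $M$ if $W_J$ is empty.

*Step 1: For $i<\eta$, the map $H_i(M^J(n))\to H_i(M^J(n+\mathbf 1))$ is zero.*

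Fix $l\in J$ and the order $\prec$ that defines $W_l$. We first change the basis of each $C(\Sigma_j)$. Column reduction of the boundary matrices gives, for each face $\sigma$, a chain

$$\gamma_\sigma=\sigma+(\text{a combination of earlier faces of the same size}),$$

such that the non-zero chains $\partial\gamma_\sigma$ have distinct last faces. In particular, these chains are linearly independent.

If $\tau$ is the last face of a non-zero $\partial\gamma_\sigma$, put $\beta_\tau=\partial\gamma_\sigma$. In this case $\partial\gamma_\tau=0$. Indeed, $\gamma_\tau$ occurs in the expansion of the cycle $\beta_\tau$ in the basis $\gamma$, and by linear independence only cycles can occur there. For all other faces, put $\beta_\tau=\gamma_\tau$.

The $\beta_\tau$ form a basis that is triangular with respect to $\prec$. It consists of pairs $(\beta,\partial\beta)$ and of unpaired cycles. The unpaired cycles represent a basis of the homology, so they have degree at least $\eta(\Sigma_j)$.

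Let $\rho_j$ be the coordinate projection onto the unpaired cycles. Let $h_j$ map $\partial\beta$ to $\beta$ for each pair, and all other basis vectors to zero. Then $\partial h_j+h_j\partial=1-\rho_j$. With the usual signs for tensor products, the map

$$h=\sum_{j=1}^p\rho_1\otimes\dots\otimes\rho_{j-1}\otimes h_j\otimes1\otimes\dots\otimes1$$

satisfies $\partial h+h\partial=1-\rho_1\otimes\dots\otimes\rho_p$. In degrees below $\eta$, the right-hand side is the identity.

Since $W_J\subseteq W_l$, condition (2) is preserved when one face of a tuple is replaced by an earlier face. By triangularity, $M^J(n)$ therefore has as a basis the products $\beta_{\sigma_1}\otimes\dots\otimes\beta_{\sigma_p}$ over the tuples satisfying (2). Each term of $h$ either annihilates such a product or changes one of its indices $\sigma_j$, which increases $\omega\cdot u$ by at most 1. Hence $h$ maps $M^J(n)$ into $M^J(n+\mathbf 1)$, and Step 1 follows.

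*Step 2: A resolution of $M(n)$.*

Let $A^q(n)=\bigoplus_{J}M^J(n)$, where $J$ runs over the sets with $q+1$ elements. The diagonal map and the alternating sums of inclusions give a sequence of chain complexes

$$0\to M(n)\to A^0(n)\to A^1(n)\to\dots\to A^{r-1}(n)\to0. \tag{3}$$

We claim that it is exact. As a sequence of vector spaces, it is a direct sum over tuples. Fix a tuple with usage $u$.

If $u\le n$, the tuple belongs to every $M^J(n)$. Its summand is the augmented cochain complex of the simplex on $\{1,\dots,r\}$, which is exact.

Otherwise, let $\mathcal N$ be the family of sets $J$ for which (2) fails. The summand is the cochain complex of that simplex relative to $\mathcal N$. For small $\varepsilon>0$, the family $\mathcal N$ is the nerve of the polytopes

$$W_l\cap\{\omega:\omega\cdot(u-n)\ge\varepsilon\},\qquad l=1,\dots,r.$$

Their union is convex, and it is non-empty because $u\not\le n$. Thus $\mathcal N$ is contractible, and the summand is again exact.

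*Step 3: Conclusion.*

Let $Z^q(n)$ be the kernel of the map leaving $A^q(n)$, and put $Z^r(n)=0$. By (3), we have $Z^0(n)\cong M(n)$ and short exact sequences

$$0\to Z^q(n)\to A^q(n)\to Z^{q+1}(n)\to0\qquad(0\le q<r),$$

which are compatible with increasing $n$. We show by descending induction on $q$ that, for all $n$ and all $i$ with $i+r-q\le\eta$, the map

$$H_i(Z^q(n))\to H_i\big(Z^q(n+(r-q)\mathbf 1)\big)$$

is zero. This is trivial for $q=r$.

Let $q<r$ and take a class in $H_i(Z^q(n))$. By Step 1, it vanishes in $H_i(A^q(n+\mathbf 1))$. Its image in $H_i(Z^q(n+\mathbf 1))$ thus comes from a class in $H_{i+1}(Z^{q+1}(n+\mathbf 1))$ under the connecting map. By induction, the latter class vanishes at $n+(r-q)\mathbf 1$. By naturality of the connecting map, so does the original class.

The case $q=0$ proves the lemma. ◀

### A.3 Connectivity under Usage Bounds

Fix $G=(V,E)$ with $V\neq\emptyset$ and a conflict matrix $B$. For $U\subseteq V$, let $B_U$ be the principal submatrix on $U$. Let $\kappa\ge1$ be an upper bound on the row sums of $B$, and put

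$$a=(2^{|V|})!,\qquad c=a\kappa.$$

Call a prime $p$ *good* if none of the complexes $I(G[U])$, $U\subseteq V$, has $p$-torsion in its integral homology. All but finitely many primes are good. For a good prime, the universal coefficient theorem shows that Theorem 8 holds over $\mathbb F_p$ for all induced subgraphs of $G$.

▶ **Lemma 10.** *Let $p$ be a good prime, and take coefficients in $\mathbb F_p$. Let $U\subseteq V$ and $U_1,\dots,U_p\subseteq U$, and define $M$ using $\Sigma_j=I(G[U_j])$. For $v\in U$, let $\alpha_v$ be the number of indices $j$ with $v\in U_j$. If $n\in\mathbb Z^U$ satisfies*

$$\alpha\ge B_Un+c|U|\mathbf 1, \tag{4}$$

*then $H_i(M(n))=0$ for all $i<|n|$.*

**Proof.** We use induction on $|U|$. The case $U=\emptyset$ is trivial, so let $U\ne\emptyset$. Call $n'\in\mathbb Z^U$ *admissible* if

$$\alpha\ge B_Un'+c(|U|-1)\mathbf 1.$$

As $B$ is non-negative, every integer vector below an admissible vector is admissible.

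*Claim. If $n'$ is admissible, $n''\le n'$ and $i<|n''|$, then the inclusion $M(n'')\subseteq M(n')$ induces an isomorphism on $H_i$.*

It suffices to treat $n''=n'-e_v$, where $e_v$ is a unit vector. We may assume $n'\ge0$, since otherwise both complexes are zero.

The quotient $M(n')/M(n'')$ is spanned by the tuples of $M(n')$ that use $v$ exactly $n'_v$ times. It splits as a direct sum according to the set $P=\{j:v\in\sigma_j\}$. Deleting $v$ identifies the summand for $P$ with a complex of the same kind on $U\setminus\{v\}$, with degrees shifted by $n'_v$. Its usage bound is the restriction of $n'$. Its sets are obtained by deleting $v$ from every $U_j$, and also deleting the neighbors of $v$ when $j\in P$.

For $u\ne v$, these deletions decrease $\alpha_u$ by at most $B_{uv}n'_v$. Since $n'$ is admissible, (4) holds for the smaller complex. By induction, the quotient has no homology in degrees below $|n'|$. As $i+1<|n'|$, the long exact sequence proves the claim.

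Now fix $i<|n|$. By Farkas' lemma, one of the following two cases occurs.

*Case 1: There is $y\ge0$ with $B_Uy=\mathbf 1$.*

The restriction of $y$ to $U_j$ satisfies the hypothesis of Theorem 8 for $G[U_j]$. Summing over $j$ and using (4) gives

$$\sum_j\eta(\Sigma_j)\ \ge\ y\cdot\alpha\ \ge\ y^{\mathsf T}B_Un+c|U||y|\ =\ |n|+c|U||y|\ \ge\ |n|+a.$$

The last step uses $\kappa|y|\ge\mathbf 1^{\mathsf T}B_Uy\ge1$.

By Lemma 9, the map $H_i(M(n))\to H_i(M(n+a\mathbf 1))$ is zero. On the other hand, $n+a\mathbf 1$ is admissible because $a\kappa=c$, so this map is an isomorphism by the claim. Hence $H_i(M(n))=0$.

*Case 2: There is $\xi\in\mathbb R^U$ with $B_U\xi\le0$ and $|\xi|>0$.*

Since $B_U$ is non-negative with a positive diagonal, $\xi$ has a negative entry. Scale $\xi$ so that its entries lie in $[-1,1]$, and put

$$n^s=\lceil n+s\xi\rceil,\qquad s=0,1,2,\dots$$

Then $|n^s|\ge|n|>i$, and both $n^s$ and $n^{s+1}$ are at most $n^s+\mathbf 1$. The latter vector is admissible, because

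$$B_U(n^s+\mathbf 1)\le B_U(n+s\xi+2\cdot\mathbf 1)\le B_Un+2\kappa\mathbf 1\le B_Un+c\mathbf 1.$$

Applying the claim twice gives $H_i(M(n^s))\cong H_i(M(n^{s+1}))$. For large $s$, the vector $n^s$ has a negative entry, so $M(n^s)=0$. Since $n^0=n$, we obtain $H_i(M(n))=0$. ◀

### A.4 Proof of Theorem 2

We need a homological form of Dold's theorem [9], and include the standard proof.

▶ **Lemma 11.** *Let $p$ be prime, and let $X\to Y$ be an equivariant simplicial map between complexes with simplicial $\mathbb Z_p$-actions. Suppose that no non-empty face of $Y$ is invariant. If $N\ge1$ and $H_i(C(X))=0$ over $\mathbb F_p$ for all $i<N$, then $Y$ has a face with $N$ vertices.*

**Proof.** Let $g$ generate $\mathbb Z_p$. Put $s_i=1-g$ for odd $i$, and $s_i=1+g+\dots+g^{p-1}$ for even $i$. Then $s_is_{i-1}=0$.

Let $z_0$ be the empty face, so that $s_1z_0=0$. By the assumption on $X$, we can successively choose chains $z_1,\dots,z_N$ with

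$$\partial z_1=z_0,\qquad \partial z_{i+1}=s_iz_i\quad(1\le i<N).$$

We map them to $C(Y)$ and keep their names. If $Y$ has no face with $N$ vertices, then $z_N=0$. In that case

$$s_i(z_i-\partial b_{i+1})=0 \tag{5}$$

holds for $i=N$, with $b_{N+1}=0$.

In positive degrees, $C(Y)$ is free over $\mathbb F_p[\mathbb Z_p]$, so the kernel of $s_i$ is the image of $s_{i-1}$. Hence (5) gives a chain $b_i$ with $z_i-\partial b_{i+1}=s_{i-1}b_i$. For $i\ge2$, applying $\partial$ yields (5) for $i-1$. For $i=1$, it yields $z_0=s_0\partial b_1=0$, since $s_0$ acts as multiplication by $p$ in degree 0. This is a contradiction. ◀

**Proof of Theorem 2.** Take a good prime $p>c|V|$, and put

$$n=\lfloor(p-c|V|)\,x\rfloor.$$

Then $n/p\to x$ as $p\to\infty$, and we may assume $|n|\ge1$. Since $Bx\le\mathbf 1$, condition (4) holds for $U=U_1=\dots=U_p=V$.

Let $X$ be the complex on $V\times\mathbb Z_p$ whose faces are the sets $\{(v,j):v\in\sigma_j\}$, where $(\sigma_j)_{j\in\mathbb Z_p}$ is a tuple of independent sets with usage at most $n$. Its chain complex is $M(n)$. By Lemma 10, it has no homology in degrees below $|n|$.

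Map each vertex $(v,j)$ with $v\in V_i$ to $(i,j)$, and let $Y$ be the image of $X$. This map commutes with the cyclic shift of $j$. A non-empty invariant face of $Y$ would contain $\{i\}\times\mathbb Z_p$ for some $i$. This is impossible, because $\sum_{v\in V_i}n_v<p$.

By Lemma 11, some face of $X$ has an image with $|n|$ vertices. Faces of $X$ have at most $|n|$ vertices, so this face has usage exactly $n$ and is mapped injectively. Injectivity means that each of its sets $\sigma_j$ meets every block at most once.

Let $\mathcal P$ be the convex hull of the incidence vectors of the independent sets that meet every block at most once. Averaging over $j$ shows that $n/p\in\mathcal P$. The polytope $\mathcal P$ is closed and does not depend on $p$, so $x\in\mathcal P$. Since $x$ sums to one on each block, every set with a positive coefficient in a convex representation of $x$ meets all blocks. These coefficients give the required distribution. ◀

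### A.5 Remaining Proofs

**Proof of Corollary 3.** Let $V_i$ consist of the pairs $(i,e)$ with $x_{(i,e)}:=\Pr(X_i=e)>0$. Join two distinct pairs if their sets intersect, and put $B_{(i,e),(j,f)}=|e\cap f|$. This is the Gram matrix of the incidence vectors, and hence a conflict matrix. Moreover,

$$(Bx)_{(i,e)}=\sum_{d\in e}\lambda_d\le1.$$

The random transversal of Theorem 2 is the required coupling. ◀

**Proof of Corollary 4.** Let $\Lambda$ be the Laplacian of $G$, and put $B=\mu\,\mathrm{Id}-\Lambda$. This matrix is positive semidefinite, and its off-diagonal entries are those of the adjacency matrix. As $B\mathbf 1=\mu\mathbf 1$ with $\mu>0$, no row is zero, so the diagonal is positive. Put $x_v=1/|V_i|$ for $v\in V_i$. Then $x\le\mathbf 1/\mu$, hence $Bx\le\mathbf 1$, and Theorem 2 applies. ◀

**Proof of Lemma 1.** Since $Q_K=Q_L$, the set $Q_k$ is the disjoint union of the sets $Q_\ell$ with $\ell\in L_k$. A roster sequence for $k$ is therefore the same as a choice of one sequence for each $\ell\in L_k$ such that no duty is repeated. Its cost is the sum of their costs.

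Taking marginals turns a solution for $K$ into a solution for $L$. Conversely, couplings as in the statement turn a solution for $L$ into a solution for $K$. Both operations preserve $\pi$ and the total sequence cost, and we keep the same $\delta_q$ for $q\notin Q_L$. Hence they preserve feasibility and the objective value. ◀

**Proof of Theorem 5.** The first inequality is part of Lemma 1. For the second, take a solution for $L$ that satisfies the additional constraints, and fix a merged cluster $k$.

For $\ell\in L_k$, let $X_\ell$ be the set of duties in a sequence drawn according to $(z_s)_{s\in S_\ell}$. It has at most $w$ elements, and

$$\sum_{\ell\in L_k}\Pr(d\in X_\ell)=\lambda_{kd}\le1/w.$$

Use Corollary 3 to draw these sets disjointly. Then draw each sequence from its conditional distribution given its set of duties. By Lemma 1, this gives a solution for $K$ with the same objective value. ◀

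**Proof of Corollary 6.** If $v_L=\infty$, the result follows from Lemma 1. Otherwise, average an optimal solution over the group. The result is an optimal solution in which $\pi_{td}$ has a common value $\pi_{Od}$ for all cells $t$ in an orbit $O$. For a merged cluster $k$,

$$\lambda_{kd}=\sum_O|k\cap O|\,\pi_{Od}\le\frac1w\sum_O|O|\,\pi_{Od}=\frac1w,$$

so Theorem 5 applies.

In the periodic case, each orbit of the shift has $n$ cells. Any $m\lfloor n/w\rfloor$ consecutive rows contain $\lfloor n/w\rfloor$ of them. ◀

**Proof of Theorem 7.** We use the set-up of Section 5.1. All constraints are soft and lie within rows. Hence every merger of rows is pure and has a finite bound. Call a set of $m$ rows, one of each type, a *chain*.

The preferred lines of one type are pairwise disjoint, so a typed row has cost zero exactly when it is assigned a preferred line. Suppose that all rows of a chain have cost zero. There are only $m-1$ grids, so two of the rows use the same grid. One uses a horizontal line and the other a vertical line, and these share a duty. Consequently, every roster sequence for a chain costs at least 1.

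In the LP for $L$, let a row of type $i$ give the weights

$$\frac{m-i}{w(m-1)}\qquad\text{and}\qquad\frac{i-1}{w(m-1)}$$

to each of its preferred horizontal and vertical lines, respectively. These weights sum to one and have cost zero. A chain then puts the load

$$\frac{(m-g)+g}{w(m-1)}=\frac{m}{w(m-1)} \tag{6}$$

on every duty of every grid $g$.

For part 1, take $m=w$, and let the roster consist of $w-1$ identical chains. The load (6) equals $1/(w-1)$, so each duty is covered exactly once and $v_L=0$. Merging each chain gives $v_K\ge w-1$.

For part 2, choose $m$ so large that (6) is at most $1/w+\varepsilon$. Take one chain and $w(m-1)-m\ge0$ further rows without roster constraints. Give each further row the uniform distribution on its roster sequences, which covers each duty with probability $1/(w(m-1))$. Again each duty is covered exactly once, so this solution is optimal and $v_L=0$. Merging only the chain gives $v_K\ge1$. ◀
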